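# How Many Tasks Must Be Given Up? Multi-task Learning without Task Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning (MTL) can estimate $T$ regression vectors in $\mathbb R^d$ from $m<d$ observations each when the vectors span a subspace of small dimension $r$. Known guarantees in this regime bound the norms of the vectors or assume incoherence, and Liu (2023) asks whether such assumptions can be dropped. They cannot be dropped if every task is to be learned. We therefore ask how many tasks must be given up when only the rank is known. The answer is $r(d-r)/(m-r)$ up to rounding, however large $T$ is. When $m\gtrsim r+\ln T$, we give an efficient estimator that gives up $\mathcal O(rd/m)$ tasks and has total squared error $\mathcal O(\sigma^2r(d+T)/m)$ on the others, where $\sigma^2$ is the noise variance. Both orders are optimal, and neither bound depends on the parameter matrix or on the unknown feature covariance. Trace norm regularization has no such guarantee: for every $m<d$, a rank-one matrix can make it fail on every task for every regularization parameter.

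**Keywords:** Multi-task learning; Trace norm regularization; Partial recovery; Minimax rates

## 1. Introduction

Multi-task learning (MTL) pools the data of related tasks so that each task needs fewer observations (Caruana, 1997). In its basic linear model, the parameters of $T$ tasks are the columns of a $d\times T$ matrix $M^*$ of rank $r$, and each task has $m$ observations.

For $m\gtrsim d$, a rank bound alone suffices for estimation (Rohde and Tsybakov, 2011; Du et al., 2021). The recent linear regression results of Cai et al. (2026) and Ding et al. (2026) also concern this regime. For $m<d$, guarantees are known for moment methods (Tripuraneni et al., 2021; Niu et al., 2024), alternating minimization (Thekumparampil et al., 2021; Nayer and Vaswani, 2023) and trace norm regularization (Boursier et al., 2022). All of them bound the column norms of $M^*$ or its coherence. Boursier et al. call the norm bound *task diversity*. Several of these works also need a lower bound on the $r$-th singular value.

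Liu (2023) proposes to remove task diversity, together with isotropy of the features and the condition $T>d$. The informal Theorem 1 there asserts that the trace norm estimator has Frobenius error $\mathcal O(\sigma\sqrt{r(d+T)/(mT)})$ for every $m$. However, the hypotheses of the formal theorem force $T\le3$, and also $m>d$ for isotropic features. The informal statement cannot hold for $m<d$: if only one column of $M^*$ is nonzero, the other tasks carry no information about it.

This obstruction affects just one task, which suggests a different question:

> *If nothing is known about the parameter matrix except its rank, how many tasks must be given up, and how well can the others be learned?*

The closest earlier result concerns matrix completion. Kelner et al. (2023) complete 99% of the rows and columns of an arbitrary rank-$r$ matrix of size $n\times n$ from $rn^{1+o(1)}$ entries. Their output has rank $rn^{o(1)}$, because the rank of their iterates grows. We know of no corresponding result for MTL.

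**Contributions.** This paper determines the number of lost tasks up to rounding, and the error on the remaining tasks up to a constant. The main technical contribution is an iteration that learns a metric on the parameter space while keeping the rank below $3r$. A potential function shows that the lost tasks do not accumulate over the iterations, even when the columns of $M^*$ occupy arbitrarily many scales.

**Theorem 1 (Informal upper bounds)** *Let $r+\ln T\lesssim m<d$. With high probability, an efficient estimator has the following property for every $M^*$ of rank at most $r$. Outside a set of $\mathcal O(rd/m)$ tasks, its excess risks sum to*
$$\mathcal O\Big(\frac{\sigma^2r(d+T)}{m}\Big).$$

In particular, once $mT\gtrsim rd$, 99% of the tasks each have error $\mathcal O(\sigma\sqrt{r(d+T)/(mT)})$. The expression in Liu (2023) is thus attainable without any of the three assumptions, as the error of a typical task.

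**Theorem 2 (Informal lower bounds)** *In the worst case, every estimator has unbounded error on $r(d-r)/(m-r)$ tasks, up to rounding, and this count is attained. The error in Theorem 1 cannot be improved even by discarding half of the tasks. The trace norm estimator can have unbounded error on all $T$ tasks.*

## 2. Main Results

Write $[T]=\{1,\dots,T\}$. A prime denotes the transpose. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, while $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and trace norms. The $i$-th largest eigenvalue is $\lambda_i(\cdot)$, and $P_F$ is the orthogonal projector onto a subspace $F$. The letters $c,C,C_1,C_2$ denote positive universal constants.

Task $t\in[T]$ provides $X_t\in\mathbb R^{m\times d}$ and
$$y_t=X_t\theta_t+\epsilon_t. \tag{1}$$
The rows of the $X_t$ are $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, the entries of the $\epsilon_t$ are $\mathcal N(0,\sigma^2)$, and all are independent. We assume only that $M^*=[\theta_1,\dots,\theta_T]$ belongs to
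$$\Theta=\{M\in\mathbb R^{d\times T}:\operatorname{rank}M\le r\}.$$
Throughout, $1\le r<m<d$ and $r<T$.

For an estimate $\hat M=[\hat\theta_1,\dots,\hat\theta_T]$, define the total excess risk after giving up $s$ tasks:
$$\ell_s=\min_{|S|\le s}\ \sum_{t\notin S}\|\Sigma^{1/2}(\hat\theta_t-\theta_t)\|^2 .$$

### 2.1. Upper Bounds

Our estimator uses $r$ and $\sigma>0$. Any known positive upper bound may replace $\sigma$, in both the algorithm and its guarantee. For a sufficiently large constant $C_1$, set
$$n=\Big\lceil C_1\Big(\frac{rd}{m}+Te^{-m/C_1}\Big)\Big\rceil,\qquad b^2=C_1\sigma^2\Big(1+\frac{r(d+T)}{mn}\Big). \tag{2}$$

**Algorithm 1.** Compute $\hat\Sigma=\frac1{mT}\sum_tX_t'X_t$ and replace each $X_t$ by $X_t\hat\Sigma^{-1/2}$. Start from $\Gamma=R^2I$, where $R^2=b^2+\sum_t\|y_t\|^2/m$. Repeat the following round.

1. Let $\tau=\lambda_d(\Gamma)$, and let $E$ be the range of $\Gamma-\tau I$. For each task compute
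$$\hat\theta_t\in\arg\min_{\theta\in E}\|y_t-X_t\theta\|,\qquad \rho_t=y_t-X_t\hat\theta_t .$$
2. Form the matrix $\hat H$ with columns
$$\hat h_t=\frac{\Gamma^{-1/2}(\hat\theta_t+X_t'\rho_t/m)}{\hat J_t},\qquad \hat J_t^2=1+\hat\theta_t'\Gamma^{-1}\hat\theta_t+\frac{\|\rho_t\|^2}{m\tau}.$$
Let $P$ project onto $r$ leading left singular vectors of $\hat H$.
3. If $\tau<2b^2$ and $\|P\hat H\|_F\le80\sqrt n$, stop and output $\hat\Sigma^{-1/2}[\hat\theta_1,\dots,\hat\theta_T]$.
4. Otherwise let $\tilde\Gamma=\Gamma^{1/2}\big(2P+\frac12(I-P)\big)\Gamma^{1/2}$. Obtain the new $\Gamma$ by raising every eigenvalue of $\tilde\Gamma$ below $\max\{b^2,\lambda_{3r}(\tilde\Gamma)\}$ to that value.

The normalization in Step 2 follows the scatter estimator of Tyler (1987). The related Forster transform was used by Diakonikolas et al. (2021) to remove dependence on scale in halfspace learning. Those methods observe the vectors being normalized, whereas we see only $m$ noisy projections of each. The flattening in Step 4 resembles the Frequent Directions sketch of Liberty (2013).

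**Theorem 3** *Assume $m\ge C_1r$ and $n\le T$. With probability at least $1-6e^{-d}$, the following holds simultaneously for all $M^*\in\Theta$. Algorithm 1 stops within*
$$C\ln\Big(2+\frac{\|\Sigma^{1/2}M^*\|_F^2+R^2}{b^2}\Big)$$
*rounds, its output has rank less than $3r$, and*
$$\ell_s\le C\sigma^2\frac{r(d+T)}{m}\qquad\text{for every } s\ge C_2n. \tag{3}$$

If $n>T$, then (3) is trivial. If $m\ge C_1\ln T$, then $n=\mathcal O(rd/m)$.

**Remark.** Theorem 3 also gives a bound under task diversity. Suppose $\Sigma=I$ and $\max_t\|\theta_t\|\le1$, and project the output columns onto the unit ball. The squared Frobenius error is then $\mathcal O(\sigma^2r(d+T)/m+n)$. For Gaussian data and $m\ge C_1r$, this improves the bound $\tilde{\mathcal O}\big(\sigma^2r(d^2/m+T)/m+rd(d+T)/m^2\big)$ of Boursier et al. (2022).

Without a computational constraint, the number of lost tasks can be reduced to
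$$s^*=\frac{r(d-r)}{m-r}$$
for every $m>r$ and every $T$.

**Theorem 4** *Let $\hat M\in\Theta$ be any estimator whose residual sum of squares is within $1$ of the infimum over $\Theta$. If $s+1>s^*$, then*
$$\lim_{K\to\infty}\ \sup_{M^*\in\Theta}\mathbb P(\ell_s>K)=0 .$$

The ratio $s^*$ is the parameter count familiar from the completion of generic matrices (Pimentel-Alarcón et al., 2016). Theorem 4 is uniform over all of $\Theta$, including its degenerate points.

### 2.2. Lower Bounds

**Theorem 5** *The following hold for every estimator, even if $\Sigma$ and $\sigma$ are known.*

*(a) If $s+1<s^*$ and $s<T$, then $\sup_{M^*\in\Theta}\mathbb P(\ell_s>K)=1$ for every $K$.*

*(b) If $s\le T/2$, then $\sup_{M^*\in\Theta}\mathbb P\big(\ell_s\ge c\sigma^2r(d+T)/m\big)\ge1/2$.*

Thus exactly $\min\{T,\lfloor s^*\rfloor\}$ tasks must be given up when $s^*$ is not an integer. For integer $s^*$, the two bounds differ by at most one task. Since $s^*\ge rd/m$, both orders in Theorem 1 are optimal.

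Taking $s=0$ in (a) shows that the minimax Frobenius risk studied by Liu (2023) is infinite for $r<m<d$. Part (b) extends the usual low-rank lower bound to $\ell_s$.

### 2.3. The Trace Norm Estimator

Consider
$$\hat M_\lambda\in\arg\min_{M\in\mathbb R^{d\times T}}\frac1{mT}\sum_t\|y_t-X_tM^{(t)}\|^2+\lambda\|M\|_*, \tag{4}$$
where $M^{(t)}$ is the $t$-th column of $M$. For $\lambda=0$, we mean an interpolant of minimum trace norm.

**Theorem 6** *(a) Let $T>m$, let $u_1,\dots,u_T$ be any unit vectors, and let $K,\eta>0$. There are positive numbers $v_1,\dots,v_m$ and $v_{m+1}=\dots=v_T$ such that, for $\theta_t=v_tu_t$, with probability at least $1-\eta$,*
$$\|\hat M_\lambda^{(t)}-\theta_t\|\ge K\qquad\text{for all }t\in[T],\text{ all }\lambda\ge0\text{ and all minimizers.}$$

*(b) Let $\Sigma=I$ and $\sigma=0$. Fix $M^*\in\Theta$ and a set $G$ consisting of all but $k$ tasks. Let $\Pi$ project onto the row space of the column submatrix $M^*_G$. If*
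$$m\ge C\big(r+k+\ln T+d\max_{t\in G}\Pi_{tt}\big),$$
*then, with probability at least $1-2e^{-cm}$, every $\hat M_0$ recovers all tasks in $G$ exactly.*

In (a) we may take all $u_t$ equal. Then $m$ dominant tasks spoil arbitrarily many identical ones, although the rank is one and Algorithm 1 would learn almost all of them. Part (b) shows that order $m$ dominant tasks are needed for this failure.

## 3. Proofs

The proofs of Theorems 3 and 6(b) use the following consequence of standard results, derived in Appendix A.

**Lemma 7** *Let $G_1,\dots,G_k$ be independent $m\times d$ standard Gaussian matrices. Let $\kappa_m\in[\sqrt{m-1},\sqrt m]$ be the mean norm of a standard Gaussian vector in $\mathbb R^m$. Fix signs $\varsigma_t$ and a set $\mathcal W$ of matrices $W=[w_1,\dots,w_k]$ with $\|W\|_F\le1$. With probability at least $1-2e^{-u^2}$,*
$$\sup_{W\in\mathcal W}\Big|\sum_t\varsigma_t\big(\|G_tw_t\|-\kappa_m\|w_t\|\big)\Big|\le C\big(\gamma(\mathcal W)+u\big).$$
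*Here $\gamma(\mathcal W)=\mathbb E\sup_{W\in\mathcal W}|\langle\Xi,W\rangle|$ for a standard Gaussian matrix $\Xi$.*

### 3.1. Proof of Theorem 3

We work in the coordinates of the algorithm. The designs are $X_t=G_tA$, where the $G_t$ are standard Gaussian and $A=\Sigma^{1/2}\hat\Sigma^{-1/2}$. The parameters have been multiplied by $\hat\Sigma^{1/2}$, so (1) still holds. Put $\delta=10^{-3}$.

The first step shows that every low-dimensional subspace is well measured by all but $n$ tasks.

**Lemma 8 (Isometry on most tasks)** *With probability at least $1-6e^{-d}$, we have $\|A\|,\|A^{-1}\|\le2$, and every subspace $F$ of dimension at most $5r$ has a set $B\subset[T]$ such that*

1. *$\sum_{t\in B}\max\{1,\|X_tP_F\|^2/m\}\le n$;*
2. *$\|P_F(X_t'X_t/m-I)P_F\|\le\delta$ and $\|\epsilon_t\|\le\delta b\sqrt m$ for all $t\notin B$;*
3. *$\sum_{t\notin B}\nu_t^2\le nb^2$, where $\nu_t=\|P_FX_t'\epsilon_t\|/m$.*

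**Proof** Let $\beta=\delta/5$ and $k=\lfloor n/4\rfloor\ge n/8$. We have $AA'=(\frac1{mT}\sum_tG_t'G_t)^{-1}$ and $mT\ge mn\ge C_1d$. By the standard bounds on Gaussian singular values, those of $A$ lie in $[1-\beta,1+\beta]$ with probability at least $1-2e^{-d}$.

Define
$$\delta_t(F)=\max_{w\in F,\ \|w\|=1}\Big|\frac{\|G_tw\|}{\sqrt m}-1\Big|.$$
The $d\times k$ matrices of rank at most $5r$ and Frobenius norm at most one have $\gamma\le\sqrt{5r}(\sqrt d+\sqrt k)$. Apply Lemma 7 to them with $u^2=d+k\ln(2eT/k)$, and take a union bound over all sets $S$ of $k$ tasks and all signs. Given $F$ and $S$, choose $w_t$ in a direction attaining $\delta_t(F)$, with length proportional to $\delta_t(F)$. With probability at least $1-2e^{-d}$, this gives
$$\Big(\sum_{t\in S}\delta_t(F)^2\Big)^{1/2}\le C\sqrt{\frac{rd+rk+k\ln(2eT/k)}{m}}+\frac{\sqrt k}{m}\le\beta\sqrt k \tag{5}$$
for all $F$ and $S$. The last step holds for large $C_1$, because $rd/(mk)\le8/C_1$, $r/m\le1/C_1$ and $\ln(2eT/k)\le m/C_1$.

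Let $S_F$ consist of the $k$ tasks with the largest $\delta_t(F)$. By (5), all other tasks have $\delta_t(F)\le\beta$.

Next let $S_0=\{t:\|\epsilon_t\|>2\sigma\sqrt m\}$. Then
$$\mathbb P(|S_0|\ge k)\le(eT/k)^ke^{-km/2}\le e^{-d}.$$
Given the noise, the matrix with columns $G_t'\epsilon_t$, $t\notin S_0$, is a standard Gaussian matrix times a diagonal matrix of norm at most $2\sigma\sqrt m$. Its norm is therefore at most $6\sigma\sqrt{m(d+T)}$ with probability at least $1-e^{-d}$.

Take $B=S_{AF}\cup S_0$. The dependence of $A$ on the data is harmless, since (5) holds for every subspace. The sum in part 1 is at most $2k(1+\beta)^4\le n$. Part 2 follows from $|(1\pm\beta)^4-1|\le\delta$ and $2\sigma\le\delta b$. Since $P_F$ has rank at most $5r$, the sum in part 3 is at most $5r\|A\|^2\cdot36\sigma^2(d+T)/m\le nb^2$. ■

This event does not involve $M^*$, and the rest of the proof is deterministic.

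In every round, $\lambda_{3r}(\Gamma)=\tau\ge b^2$, so $\dim E<3r$. Define the unobserved quantities
$$q_t=\theta_t'\Gamma^{-1}\theta_t,\qquad J_t=\sqrt{1+q_t},\qquad h_t=\frac{\Gamma^{-1/2}\theta_t}{J_t}.$$
The matrix $H=[h_1,\dots,h_T]$ has rank at most $r$. Put
$$N=\|H\|_F^2=\sum_t\frac{q_t}{1+q_t}.$$
Let $F$ be the sum of $E$, the column space of $M^*$ and the range of $P$. Then $\dim F\le5r$, and $\Gamma$ commutes with $P_E$ and $P_F$. Take $B$ and $\nu_t$ from Lemma 8 for this $F$.

**Lemma 9 (One round)** *We have*
$$\|\hat\theta_t-\theta_t\|\le2\sqrt{\tau q_t}+2\nu_t\qquad(t\notin B), \tag{6}$$
$$\|P\hat H-H\|_F\le\frac{\sqrt N}{30}+10\sqrt n. \tag{7}$$

**Proof** Fix $t\notin B$. Write $e=\theta_t-\hat\theta_t\in F$ and
$$p=\|P_{E^\perp}e\|=\|P_{E^\perp}\theta_t\|\le\sqrt{\tau q_t}.$$
Set $w=P_FX_t'\rho_t/m-e$. Since $\rho_t=X_te+\epsilon_t$, Lemma 8 gives $\|w\|\le\delta\|e\|+\nu_t$. The normal equations $P_EX_t'\rho_t=0$ give $P_Ee=-P_Ew$. Hence
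$$p\le\|e\|\le p+\|w\|,\qquad \|w\|\le2\delta p+2\nu_t, \tag{8}$$
which proves (6).

Part 2 of Lemma 8 also gives $\nu_t\le2\delta b\le2\delta\sqrt\tau$. By (8), $\|w\|\le5\delta\sqrt\tau J_t$ and $\|e\|\le2\sqrt\tau J_t$. The numbers $\hat J_t$ and $J_t$ are the norms of the vectors
$$\Big(1,\ \|\Gamma^{-1/2}\hat\theta_t\|,\ \frac{\|\rho_t\|}{\sqrt{m\tau}}\Big)\qquad\text{and}\qquad\Big(1,\ \|\Gamma^{-1/2}P_E\theta_t\|,\ \frac p{\sqrt\tau}\Big).$$
Their second coordinates differ by at most $\|w\|/\sqrt\tau\le5\delta J_t$. Their third coordinates differ by at most $(\delta b+\delta\|e\|+\|w\|)/\sqrt\tau\le8\delta J_t$. Thus $|\hat J_t-J_t|\le13\delta J_t$.

Since $P_F\hat h_t=\Gamma^{-1/2}(\theta_t+w)/\hat J_t$, inequality (8) yields
$$\|P_F\hat h_t-h_t\|\le\frac{15\delta\|h_t\|+2\nu_t/b}{1-13\delta}\le16\delta\|h_t\|+\frac{3\nu_t}b .$$

Now let $t\in B$. We have $\|h_t\|\le1$. Since $\hat\theta_t\in E$ and $P_FX_t'\rho_t\perp E$,
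$$\|P_F\hat h_t\|^2=\frac{\hat\theta_t'\Gamma^{-1}\hat\theta_t+\|P_FX_t'\rho_t\|^2/(m^2\tau)}{\hat J_t^2}\le\max\Big\{1,\frac{\|X_tP_F\|^2}m\Big\}.$$
This bound holds however badly task $t$ is estimated. Summing over all tasks with parts 1 and 3 of Lemma 8 gives
$$\|P_F\hat H-H\|_F\le16\delta\sqrt N+5\sqrt n. \tag{9}$$

Let $Q$ project onto the range of $H$. The ranges of $P$ and $Q$ lie in $F$, and $\|P\hat H\|_F\ge\|Q\hat H\|_F$ by the choice of $P$. Therefore
$$\|P_F\hat H-P\hat H\|_F\le\|(I-Q)P_F\hat H\|_F\le\|P_F\hat H-H\|_F .$$
The triangle inequality and (9) prove (7). ■

We measure progress by the nonnegative potential
$$\Phi(\Gamma)=\sum_t\ln\big(1+\theta_t'\Gamma^{-1}\theta_t\big)+\frac{400n}{r}\sum_{i=1}^{3r}\log_2\frac{\lambda_i(\Gamma)}{b^2}.$$

**Lemma 10 (Descent)** *Every round that does not stop decreases $\Phi$ by at least $100n$.*

**Proof** We have
$$\theta_t'\tilde\Gamma^{-1}\theta_t=\tfrac12q_t+\tfrac32\|(I-P)\Gamma^{-1/2}\theta_t\|^2,$$
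and raising eigenvalues can only decrease this quadratic form. By $\ln x\le x-1$ and (7), the first term of $\Phi$ changes by at most
$$-\frac N2+\frac32\|(I-P)H\|_F^2\le-\frac N2+\frac32\|P\hat H-H\|_F^2\le-\frac{2N}5+300n. \tag{10}$$

Suppose $\tau\ge2b^2$. Then $\tilde\Gamma\succeq\Gamma/2\succeq b^2I$, so the raising leaves the top $3r$ eigenvalues of $\tilde\Gamma$ unchanged. For positive definite $\Gamma$ and $D$, Horn's inequality (Horn and Johnson, 1991, Theorem 3.3.4) gives
$$\prod_{i\le j}\lambda_i(\Gamma^{1/2}D\Gamma^{1/2})\le\prod_{i\le j}\lambda_i(\Gamma)\lambda_i(D).$$
For $D=2P+\frac12(I-P)$, the top $3r$ eigenvalues have product $2^{-r}$. The second term of $\Phi$ therefore falls by at least $400n$. Together with (10), this proves the claim in this case.

Suppose $\tau<2b^2$. Each eigenvalue at most doubles, so the second term rises by at most $1200n$. As the round did not stop, $\|P\hat H\|_F>80\sqrt n$, and (7) gives $N\ge4000n$. The total change is at most $-1600n+300n+1200n=-100n$. ■

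To bound the initial potential, apply Lemma 8 to the column space of $M^*$. Outside its exceptional set, $(1-\delta)\|\theta_t\|\le2\|y_t\|/\sqrt m+\nu_t$. These tasks contribute at most $\sum\|\theta_t\|^2/R^2\le Cn$ to $\Phi$. Each of the at most $n$ other tasks contributes at most $\ln(1+\|M^*\|_F^2/b^2)$. Hence
$$\Phi(R^2I)\le Cn\ln\Big(2+\frac{\|M^*\|_F^2+R^2}{b^2}\Big),$$
and Lemma 10 bounds the number of rounds.

In the last round, (7) and the stopping rule give $N\le10^4n$. Discard $B$ and all tasks with $q_t>1$. There are at most $n+2N\le C_2n$ of them. Every remaining task has $q_t\le2\|h_t\|^2$, and $\tau<2b^2$. By (6), their squared errors sum to at most
$$32b^2N+8nb^2\le Cnb^2 .$$
Finally, $n\le Cr(d+T)/m$, because $rd/m>1$ and $e^{-m/C_1}\le C_1/m$. So $nb^2\le C\sigma^2r(d+T)/m$ by (2). Returning to the original coordinates costs only constant factors, since $\|A\|,\|A^{-1}\|\le2$. ■

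### 3.2. Proof of Theorem 4

By a change of variables we may take $\Sigma=I$. We may also assume $k=s+1\le T$. Constants $D_1,D_2,\dots$ below may depend on $d,m,r,T$, but not on $M^*$.

Fix a set $S$ of $k$ tasks, and consider the set of tuples of projectors
$$\mathcal P=\big\{(P_{E+\operatorname{span}\theta_t})_{t\in S}:\dim E=r\big\}.$$
It is a semialgebraic image of the Grassmannian, so its dimension is at most $r(d-r)$. As $M^*$ varies, these sets are fibres of one semialgebraic set and lie in a fixed ball.

We use the following covering bound (Yomdin and Comte, 2004, Chapter 5). A semialgebraic set of dimension at most $j$ in a fixed ball has an $\varepsilon$-net of size at most $D\varepsilon^{-j}$ for all $\varepsilon\le1$. The constant $D$ depends only on the ball and on the number and degrees of the defining polynomials. Hence $\mathcal P$ has an $\varepsilon$-net, contained in $\mathcal P$, of size at most $D_1\varepsilon^{-r(d-r)}$.

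For a fixed subspace $F$ of dimension at most $r+1$,
$$\mathbb P\Big(\min_{w\in F,\ \|w\|=1}\|X_tw\|\le x\Big)\le D_2x^{m-r}. \tag{11}$$
Indeed, if an $m\times(r+1)$ Gaussian matrix has a singular value at most $x$, then some column is within $x\sqrt{r+1}$ of the span of the others. Each such distance has the $\chi_{m-r}$ distribution.

Let $\mathcal E_L$ be the event that $\max_t\|X_t\|\le L$ and $2(\sum_t\|\epsilon_t\|^2)^{1/2}+1\le L$. On this event, comparing the residuals of $\hat M$ and $M^*$ gives $\|X_t(\hat\theta_t-\theta_t)\|\le L$ for all $t$.

Let $K\ge4T$ and $\varepsilon=\sqrt{T/K}$. If $\ell_s>K$, there is a set $S$ of $k$ tasks with $\|\hat\theta_t-\theta_t\|>1/\varepsilon$. Choose an $r$-dimensional $E$ containing the columns of $\hat M$. On $\mathcal E_L$, each space $E+\operatorname{span}\theta_t$ with $t\in S$ contains a unit vector $w$ with $\|X_tw\|\le L\varepsilon$. Projecting these vectors shows that the same holds at a nearest net point, with $4L\varepsilon$ in place of $L\varepsilon$.

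By (11), independence of the tasks and a union bound,
$$\mathbb P(\ell_s>K)\le\mathbb P(\mathcal E_L^c)+D_3\,\varepsilon^{-r(d-r)}(L\varepsilon)^{k(m-r)} .$$
The right side does not involve $M^*$, and $k(m-r)>r(d-r)$. Let $K\to\infty$, and then $L\to\infty$. ■

### 3.3. Proof of Theorem 5

We may again take $\Sigma=I$.

**Part (a).** Let $k=\max\{s+1,r\}\le T$. Since $r<s^*$, we have $k<s^*$, which is equivalent to
$$mk<r(d+k-r). \tag{12}$$
For $U\in\mathbb R^{d\times r}$ and $V\in\mathbb R^{r\times k}$, let $\psi(U,V)=UV$, with columns $\psi_t$. Let $\Lambda=(X_t\psi_t)_{t\le k}$ be the noiseless responses. All differentials below are taken in $(U,V)$. Their minors are polynomials in $(X,U,V)$, so each differential has its maximal rank almost everywhere.

Let $p\le mk$ be the maximal rank of $d\Lambda$. By symmetry, the maximal rank of $d(\Lambda,\psi_t)$ is the same for all $t$. If it were $p$, then $\ker d\Lambda\subset\ker d\psi$ almost everywhere. This contradicts (12), because $d\psi$ has rank $r(d+k-r)$ almost everywhere. So every column $\psi_t$ has an entry $f_t$ for which $d(\Lambda,f_t)$ has rank $p+1$ almost everywhere.

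Draw $U$ and $V$ with independent standard Gaussian entries. For almost every $X$, the constant rank theorem gives coordinates near almost every $(U,V)$ in which $\Lambda$ depends only on the first $p$ coordinates and $f_t$ is the next one. The graph of a Borel function is a null set. Covering by countably many such charts gives
$$\mathbb P\big(f_t=g(X,\Lambda)\big)=0\qquad\text{for every Borel }g.$$
The conditional law $\pi_t$ of $f_t$ given $(X,\Lambda)$ is therefore almost surely atomless. Otherwise we could let $g$ select its smallest atom of maximal mass.

Take $M^*=a[UV,0]$ with $a>0$, and reveal both $\Lambda$ and the noise to the estimator. For every $t\le k$,
$$\mathbb P\big(\|\hat\theta_t-\theta_t\|^2\le K\big)\le\mathbb E\sup_{x}\pi_t\Big(\Big[x-\frac{\sqrt K}a,\ x+\frac{\sqrt K}a\Big]\Big).$$
By dominated convergence, the right side tends to zero as $a\to\infty$. With probability tending to one, all $k>s$ of these tasks have squared error above $K$. This proves (a).

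**Part (b).** First consider one regression problem with $k$ standard Gaussian covariates in $\mathbb R^p$ and prior $\mathcal N(0,\sigma^2I/k)$. The posterior is Gaussian with precision $\Omega=(kI+X'X)/\sigma^2$. With probability at least $15/16$, Markov's inequality gives
$$\det\Omega\le(\operatorname{tr}\Omega/p)^p\le(32k/\sigma^2)^p.$$
A ball of radius $\varrho$ has volume at most $(2\pi e\varrho^2/p)^{p/2}$. On this event, its posterior mass is at most $(32ek\varrho^2/(\sigma^2p))^{p/2}$. Thus, for small $c$, every estimator has squared error above $c\sigma^2p/k$ with probability at least $7/8$.

Apply this to two priors on $\Theta$.

- Draw the columns independently in a fixed $r$-dimensional subspace. Here $p=r$ and $k=m$.
- Split the tasks into $r$ groups of size at most $2T/r$, and give each group its own common parameter. Here $p=d$ and $k\le2mT/r$.

Under the harder prior, each task has squared error above $c\sigma^2\max\{r/m,\ rd/(2mT)\}$ with probability at least $7/8$. By Markov's inequality, with probability at least $1/2$ this happens for at least $3T/4$ tasks. At least $T/4$ of them remain after discarding $s$ tasks, which proves (b). ■

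### 3.4. Proof of Theorem 6

**Part (a).** We show that the first $m$ tasks force every column of $\hat M_\lambda$ close to a subspace that contains none of the $u_t$.

*Step 1: the subspaces.* Let $\mathcal R_t$ be the row space of $X_t$. Put $E_0=\{0\}$, and for $j\le m$ define
$$V_j=\mathcal R_j\cap E_{j-1}^\perp,\qquad \xi_j=\frac{P_{V_j}u_j}{\|P_{V_j}u_j\|},\qquad E_j=E_{j-1}+\operatorname{span}\xi_j,\qquad F_j=E_{j-1}+V_j .$$
Almost surely these are well defined, no $u_t$ lies in any $F_j$, and $\mathcal R_t\cap E_m^\perp=\{0\}$ for $t>m$.

To check this, we may take $\Sigma=I$, since null sets do not depend on $\Sigma$. Given the earlier designs, $V_j$ is a uniform $(m-j+1)$-dimensional subspace of the $(d-j+1)$-dimensional space $E_{j-1}^\perp$. If $u_t\notin E_{j-1}$, its projection onto $E_{j-1}^\perp$ is almost surely neither in $V_j$ nor orthogonal to $V_j$. As $E_j\subset F_j$, induction gives the first two claims. The third holds because $\mathcal R_t$ is a uniform $m$-dimensional subspace independent of $E_m^\perp$, which has dimension $d-m$.

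Choose $\varepsilon\in(0,1)$ so that, with probability at least $1-\eta/2$,
$$\|P_{F_j^\perp}u_t\|\ge3\varepsilon\qquad\text{for all }j\text{ and }t. \tag{13}$$
Set $v_t=K/\varepsilon$ for $t>m$.

*Step 2: the dual problem.* Let $\mathcal K_0$ be the compact convex set of matrices $Z$ with $\|Z\|\le1$ and columns $z_t\in\mathcal R_t$. Write $z_t=X_t'\alpha_t$, where $\alpha_t$ is a linear function of $z_t$. Put $\mu=mT\lambda/2$.

The optimality conditions for (4), including the case $\lambda=0$, provide a subgradient $Z\in\mathcal K_0$ of the trace norm at $\hat M_\lambda$ with $y_t-\mu\alpha_t=X_t\hat M_\lambda^{(t)}$. Define the concave functions
$$D_j(Z)=\sum_{t\ge j}v_t\langle u_t,z_t\rangle+\sum_{t=1}^T\Big(\langle\epsilon_t,\alpha_t\rangle-\frac\mu2\|\alpha_t\|^2\Big).$$
The derivative of $D_1$ at this $Z$ towards any $Y\in\mathcal K_0$ is $\langle\hat M_\lambda,Y-Z\rangle\le0$. So $Z$ maximizes $D_1$ over $\mathcal K_0$.

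Let $\mathcal K_j=\{Z\in\mathcal K_0:z_i=\xi_i\text{ for }i\le j\}$. In a matrix of norm at most one, a unit column is orthogonal to all other columns. Hence $z_j\in V_j$ on $\mathcal K_{j-1}$, and $\mathcal K_j$ is exactly the set of maximizers of $\langle u_j,z_j\rangle$ over $\mathcal K_{j-1}$. Moreover, $\mathcal K_m$ is the single point $[\xi_1,\dots,\xi_m,0,\dots,0]$.

*Step 3: the scales.* Let $\mathcal Z$ be the set of matrices whose column space lies in some $F_j$. Let $\mathcal A_j$ be the event that, for every $\mu\ge0$, every maximizer of $D_j$ over $\mathcal K_{j-1}$ is at spectral distance less than $\varepsilon$ from $\mathcal Z$. These events are semialgebraic, hence measurable, and $\mathcal A_{m+1}$ holds almost surely.

Fix $v_{j+1},\dots,v_T$ and an outcome in $\mathcal A_{j+1}$. We claim that $\mathcal A_j$ holds for all large $v_j$. If not, there are sequences $v_j\to\infty$ and $\mu\to\mu_0\in[0,\infty]$, with maximizers $Z\to\bar Z$, such that $\bar Z$ is at distance at least $\varepsilon$ from $\mathcal Z$.

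- Suppose $\mu_0=\infty$. Setting the columns $t>j$ to zero preserves membership in $\mathcal K_{j-1}$. Optimality gives $\frac\mu2\sum_{t>j}\|\alpha_t\|^2\le\sum_{t>j}\langle y_t,\alpha_t\rangle$, and the right side is bounded. These columns of $\bar Z$ therefore vanish. Its other columns lie in $F_j$, so $\bar Z\in\mathcal Z$, a contradiction.
- Suppose $\mu_0<\infty$. We have $D_j=v_j\langle u_j,z_j\rangle+D_{j+1}$ with $D_{j+1}$ bounded, so $\bar Z\in\mathcal K_j$. For every $Y\in\mathcal K_j$, optimality and $\langle u_j,z_j\rangle\le\langle u_j,\xi_j\rangle$ give $D_{j+1}(Z)\ge D_{j+1}(Y)$. Thus $\bar Z$ maximizes $D_{j+1}$ over $\mathcal K_j$ at $\mu_0$, which contradicts $\mathcal A_{j+1}$.

By Fatou's lemma, we can choose $v_m,v_{m-1},\dots,v_1\ge K/\varepsilon$ in turn so that $\mathbb P(\mathcal A_j)\ge\mathbb P(\mathcal A_{j+1})-\eta/(2m)$.

*Step 4: the error.* With probability at least $1-\eta$, both $\mathcal A_1$ and (13) hold. Let $x=\hat M_\lambda^{(t)}$. The subgradient $Z$ satisfies $ZZ'x=x$. By $\mathcal A_1$, some $j$ has $\|P_{F_j^\perp}Z\|\le\varepsilon$, and hence $\|P_{F_j^\perp}x\|\le\varepsilon\|x\|$. Consequently,
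$$3\varepsilon v_t\le\|P_{F_j^\perp}\theta_t\|\le\|x-\theta_t\|+\varepsilon\|x\|\le2\|x-\theta_t\|+\varepsilon v_t .$$
This gives $\|x-\theta_t\|\ge\varepsilon v_t\ge K$.

**Part (b).** We compare $\hat M_0$ with the solution of an oracle problem, a device also used by Xu et al. (2012). Condition on the designs outside $G$. Let $M^0$ have minimum trace norm among the matrices that equal $M^*$ on $G$ and interpolate the other tasks.

There is a subgradient $Z$ at $M^0$ with $z_t\in\mathcal R_t$ for $t\notin G$. Replacing $Z_G$ by $Z_G\Pi$ preserves these properties. The range $E$ of $Z$ then has dimension at most $k+r$, and it does not depend on the designs in $G$.

Let $\Delta=\hat M_0-M^0$, with columns $\Delta_t\in\ker X_t$. Suppose $Y=P_{E^\perp}Y(I-\Pi)$ and $\|Y\|\le1$. Adding $Y$ to the block $Z_G$ gives another subgradient at $M^0$. Optimizing over $Y$ yields
$$0\ge\|\hat M_0\|_*-\|M^0\|_*\ge\|P_{E^\perp}\Delta_G(I-\Pi)\|_*-\|\Delta_G\Pi\|_* .$$
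With $a_t=\sqrt{\Pi_{tt}}$, it follows that
$$\|P_{E^\perp}\Delta_G\|_*\le2\|\Delta_G\Pi\|_*\le2\sum_{t\in G}a_t\|\Delta_t\|. \tag{14}$$
If the last sum is zero, then $\Delta_t\in E\cap\ker X_t$ for all $t\in G$. These intersections are almost surely trivial, and we are done.

Otherwise, rescale $\Delta$ so that the sum is one. By (14), the matrix $\Delta_G\operatorname{diag}(a)$ belongs to
$$\mathcal W=\Big\{W\operatorname{diag}(a):\sum_{t\in G}a_t\|w_t\|=1,\ \|P_{E^\perp}W\|_*\le2\Big\},$$
which lies in the Frobenius unit ball. Chevet's inequality gives $\mathbb E\|\Xi\operatorname{diag}(a)\|\le\|a\|+\sqrt d\max_ta_t$, and $\|a\|^2\le r$. Splitting $W$ along $E$ and $E^\perp$, we obtain
$$\begin{aligned}\gamma(\mathcal W)&\le\mathbb E\max_t\|P_E\Xi^{(t)}\|+2\,\mathbb E\|\Xi\operatorname{diag}(a)\|\\&\le\sqrt{k+r}+\sqrt{2\ln T}+2\sqrt r+2\sqrt d\max_ta_t .\end{aligned}$$
Apply Lemma 7 with all signs positive and $u$ a small multiple of $\sqrt m$. With probability at least $1-2e^{-cm}$, the supremum in that lemma is less than $\kappa_m$. At $\Delta_G\operatorname{diag}(a)$, however, the expression equals $\kappa_m$, because $X_t\Delta_t=0$. This excludes the second case. ■

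## 4. Conclusion

When only the rank is known, $r(d-r)/(m-r)$ tasks must be given up, up to rounding. At a constant multiple of this count, an efficient estimator learns the other tasks at the minimax rate, whatever the parameter matrix and the feature covariance. Trace norm regularization can instead lose every task.

Three points remain open. Our efficient estimator gives up a further $\mathcal O(Te^{-m/C_1})$ tasks, which matters only when $T$ is exponentially large in $m$. We do not know whether an efficient estimator can attain the exact count $s^*$. Finally, the count is undetermined by one task when $s^*$ is an integer.

## Appendix A. Proof of Lemma 7

Let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm. We use two known facts; see Liaw et al. (2017) and Vershynin (2018, Theorem 9.1.3 and Section 8.6).

1. For a standard Gaussian $m\times d$ matrix $G$, the process $\zeta_x=\|Gx\|-\sqrt m\|x\|$ satisfies $\|\zeta_x-\zeta_y\|_{\psi_2}\le C\|x-y\|$.
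2. (Talagrand's comparison inequality.) Suppose a process satisfies $Y_0=0$ and $\|Y_W-Y_V\|_{\psi_2}\le\|W-V\|_F$. Then, with probability at least $1-2e^{-u^2}$,
$$\sup_{W\in\mathcal W}|Y_W|\le C\Big(\gamma(\mathcal W)+u\sup_{W\in\mathcal W}\|W\|_F\Big).$$

Centering increases a sub-Gaussian norm by at most a constant factor. Hence the first fact also holds for the mean-zero process $\|Gx\|-\kappa_m\|x\|$. Put
$$Y_W=\sum_t\varsigma_t\big(\|G_tw_t\|-\kappa_m\|w_t\|\big).$$
Each increment of $Y$ is a sum of independent centered sub-Gaussian variables, so
$$\|Y_W-Y_V\|_{\psi_2}^2\le C\sum_t\|w_t-v_t\|^2=C\|W-V\|_F^2 .$$
The second fact, applied to a constant multiple of $Y$, proves the lemma. ■
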